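# On the attainment of generalized Cramér-Rao inequalities with several parameters, Hilbert's fourth problem and curved q-Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the generalized $q$-Cramér-Rao inequality, which bounds a moment of order $\alpha$ of the estimation error, can be an equality throughout a parameter set of dimension $d\ge2$. The error is measured by a norm that may depend on the parameter. We obtain (i) a necessary condition: the $\alpha$-th power of the suitably scaled norm solves Hamel's equation, known from Hilbert's fourth problem, (ii) the general solution of this equation for every $\alpha$, (iii) the sufficiency of the condition on relatively compact parameter sets, for all $q>d/(d+\alpha)$, $q\neq1$, (iv) a rigidity theorem: for $\alpha\ne2$, the Euclidean solutions form a finite-dimensional family and are conformal to metrics of constant curvature, and (v) hyperbolic and spherical versions of the generalized $q$-Gaussians that attain the bound.

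## 1. Introduction

The classical Cramér-Rao bound is attained at every value of the parameter only in exponential families [3, 4]. These exist in abundance in every dimension, and their Fisher metrics are Hessians of convex functions. For the deformed versions of the variance bound, the same role is played by deformed exponential families, as shown by Naudts [7] and recently by Dhadumia and Kumar [8].

Following Barankin [5] and Vajda [6], Bercher [1] replaced the variance by a moment of any order $\alpha$, and computed the bias under an escort distribution $g$ of order $q$. For a scalar parameter, he found that the bound is attained by densities of the form
$$
g(x;\theta)\propto\exp_{1/q}\int c(\theta)\,\mathrm{sign}\big(\hat\theta(x)-\theta\big)\,|\hat\theta(x)-\theta|^{\alpha-1}\,\mathrm d\theta ,\tag{1}
$$
where $c$ is a positive function. The inequality was extended to vector parameters and general norms in [2], where the equality case is solved for translation families.

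With several parameters, the integral in (1) becomes a line integral. It has to be independent of the path, for all values of the estimator at once. This condition has no counterpart in dimension one, and it raises the following question: *for which ways of measuring the error can the bound be attained, and what replaces the exponential families when $\alpha\neq2$?* To our knowledge, this has not been examined.

In section 2, we recall the inequality and fix the definitions. In section 3, we show that the obstruction is the equation by which Hamel described the metrics whose geodesics are straight lines. We solve it, and prove that for $q\ne1$, in the usual range of $q$, there is locally no other obstruction. Section 4 treats Euclidean norms. There, the arbitrary convex function of the case $\alpha=2$ disappears, and only the flat, spherical and hyperbolic geometries remain. Section 5 is devoted to the case $q=1$.

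## 2. Definitions and main ingredients

Throughout, $d\geq2$, $\Theta\subset\mathbb R^d$ is open and convex, $\alpha>1$, $\alpha^{-1}+\beta^{-1}=1$, $q>0$ and $\bar q=1/q$.

### 2.1. Escort distributions and deformed functions

A *model* is a pair of families of probability densities on a $\sigma$-finite space $(X,\mu)$, linked by
$$
f(x;\theta)=\frac{g(x;\theta)^{\bar q}}{\int g(\cdot\,;\theta)^{\bar q}\,\mathrm d\mu},\qquad\theta\in\Theta .
$$
Thus $g$ is the escort of order $q$ of $f$. We write $E$ and $E_q$ for the expectations under $f$ and $g$. An estimator is a measurable map $\hat\theta:X\to\mathbb R^d$. We assume that $g$ is $C^1$ in $\theta$, and that $\int g\,\mathrm d\mu$ and $\int\hat\theta g\,\mathrm d\mu$ can be differentiated under the integral sign. Since $g\ge0$, its gradient vanishes where $g=0$. The support may depend on $\theta$.

For $q\ne1$, we put $p=q/(q-1)$, so that $p\bar q=p-1$ and
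$$
\exp_{\bar q}(u)=(1+u/p)_+^{\,p},\qquad \ln_{\bar q}(u)=p\,(u^{1/p}-1).
$$
For $q=1$, these are the ordinary exponential and logarithm.

### 2.2. Fields of norms and Fisher information

A *field of norms* is a family of norms $\|y\|_\theta$ on $\mathbb R^d$ which is smooth on $\Theta\times(\mathbb R^d\setminus\{0\})$. The dual norm is $\|\cdot\|_{\theta,*}$. We set
$$
L(\theta,y)=\tfrac1\alpha\|y\|_\theta^\alpha,\qquad L_y=\nabla_yL,\qquad I_{\beta,q}[f;\theta]=E\left[\left\|\frac{\nabla_\theta g}{f}\right\|_{\theta,*}^\beta\right].
$$

**Proposition 1** [Generalized $q$-Cramér-Rao inequality [1, 2]]. *For each $\theta$,*
$$
E\big[\|\hat\theta-\theta\|_\theta^\alpha\big]^{1/\alpha}\,I_{\beta,q}[f;\theta]^{1/\beta}\ \ge\ d+\nabla_\theta\cdot E_q\big[\hat\theta-\theta\big].\tag{2}
$$
*If both factors on the left are finite and nonzero, equality holds if and only if, for some $c(\theta)>0$,*
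$$
\nabla_\theta g(x;\theta)=c(\theta)\,g(x;\theta)^{\bar q}\,L_y\big(\theta,\hat\theta(x)-\theta\big)\quad\text{for almost all }x.\tag{3}
$$

Indeed, the right side of (2) is $E[(\hat\theta-\theta)\cdot\nabla_\theta g/f]$. The statement is then Hölder's inequality with its case of equality, a smooth norm having a unique supporting functional at each nonzero point.

The norm is fixed in [2], but the argument involves one value of $\theta$ at a time. The dependence on $\theta$ is needed to recover the classical theory. For $\alpha=2$ and $q=1$, an exponential family parametrized by its mean gives equality in (2) when the norm is its Fisher metric. Note also that (2) is unchanged if the norm is multiplied by a positive function of $\theta$.

**Definition 1.** The estimator *attains the bound* if, for every $\theta\in\Theta$, both factors in (2) are finite and nonzero and equality holds. It is *nondegenerate* if, for every $\theta$, the error $\hat\theta-\theta$ falls with positive probability in each nonempty open cone.

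### 2.3. Hamel's equation

We say that $L$ solves *Hamel's equation* if
$$
\frac{\partial^2L}{\partial\theta_i\,\partial y_j}=\frac{\partial^2L}{\partial\theta_j\,\partial y_i}\qquad(1\le i,j\le d,\ y\ne0).\tag{H}
$$
When $L$ is homogeneous of degree one, (H) says that straight lines are geodesics [9, 10]. Finding such metrics is the smooth form of Hilbert's fourth problem.

For $t\in\mathbb R^d$, consider the continuous differential form
$$
\omega_t=\sum_jL_{y_j}(\theta,t-\theta)\,\mathrm d\theta_j .
$$
The Hessian of $L$ in $y$ is symmetric. Hence, for $\theta\ne t$,
$$
\mathrm d\omega_t=\sum_{i<j}\big(L_{\theta_iy_j}-L_{\theta_jy_i}\big)(\theta,t-\theta)\,\mathrm d\theta_i\wedge\mathrm d\theta_j .\tag{4}
$$
Under (H), $\omega_t$ is therefore exact on $\Theta$, since its integrals over small loops around $t$ tend to zero. We denote by $D(t,\cdot)$ a primitive of $-\omega_t$.

For $t\in\Theta$, we normalize it by $D(t,t)=0$. Integrating along a segment and using Euler's identity, we find
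$$
D(\theta+\varepsilon z,\theta)=\varepsilon^\alpha\,\tilde D(\theta,\varepsilon z,z),\qquad
\tilde D(\theta,v,z):=\alpha\int_0^1(1-s)^{\alpha-1}L(\theta+sv,z)\,\mathrm ds .\tag{5}
$$
In particular, $\tilde D(\theta,0,z)=L(\theta,z)$.

## 3. Attainment of the generalized Cramér-Rao inequality

### 3.1. The necessary condition

**Theorem 1** [Form of the models that attain the bound]. *Suppose that a nondegenerate estimator attains the bound. Then the function $c$ in (3) is smooth. After the norm is multiplied by $c^{1/\alpha}$, the function $L$ solves (H), and for almost every $x$*
$$
\ln_{\bar q}g(x;\theta)=h(x)-D\big(\hat\theta(x),\theta\big)\tag{6}
$$
*on each connected component of $\{\theta:g(x;\theta)>0\}$, with a constant $h(x)$ that may depend on the component.*

*Conversely, if $L$ solves (H), any model of the form (6) attains the bound, provided that the moment in (2) is finite and nonzero.*

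*Proof.* We first remove the dependence of the null set in (3) on $\theta$. Let $\Theta_0$ be a countable dense subset of $\Theta$, and let $X_0$ be a set of full measure on which (3) holds for all $\theta\in\Theta_0$.

Given $\theta_1\in\Theta$, choose $x\in X_0$ that satisfies (3) at $\theta_1$, with $g(x;\theta_1)>0$ and $\hat\theta(x)\ne\theta_1$. Take the scalar product of (3) with $\hat\theta(x)-\theta$ and solve for $c$. This shows that $c(\theta)\to c(\theta_1)$ as $\theta\to\theta_1$ in $\Theta_0$. Since $\theta_1$ is arbitrary, $c$ is continuous. Hence (3) holds on all of $X_0\times\Theta$.

Let $x\in X_0$ and $t=\hat\theta(x)$. Where $g(x;\cdot)>0$, equation (3) reads $\mathrm d\ln_{\bar q}g=c\,\omega_t$. Away from $\theta=t$, we thus have, in the sense of distributions,
$$
\mathrm dc\wedge\omega_t=-c\,\mathrm d\omega_t .\tag{7}
$$
Because $L_y(\theta,y)\cdot y>0$ for $y\ne0$, the covectors $L_y(\theta,y)$ span $\mathbb R^d$. By nondegeneracy, near any point of $\Theta$ we can therefore write (7) for two smooth, linearly independent forms $\omega_t$ and $\omega_{t'}$. The map $\xi\mapsto(\xi\wedge\omega_t,\xi\wedge\omega_{t'})$ is injective and has a smooth left inverse. So $\mathrm dc$ is $c$ times a smooth form, and $c$ is smooth.

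We now absorb $c$ in $L$, so that (7) becomes $\mathrm d\omega_t=0$. By (4) and nondegeneracy, (H) holds at each $\theta$ for a dense set of directions $y$. By homogeneity and continuity, it holds for all $y\ne0$. Integration gives (6).

Conversely, (6) implies (3) with $c=1$. The information is finite and nonzero together with the moment, because $\|L_y\|_{\theta,*}^\beta=\|y\|_\theta^\alpha$. ∎

If both $L$ and $cL$ solve (H), then $\mathrm dc\wedge L_y=0$ for all $y$, and $c$ is constant. The scaling in Theorem 1 is thus unique up to a constant. In particular, for a fixed norm, the free function $c$ of (1) is lost.

**Corollary 1** [Fixed norm]. *If the norm does not depend on $\theta$, then (6) takes the generalized $q$-Gaussian form*
$$
\ln_{\bar q}g=h(x)-\gamma\|\hat\theta(x)-\theta\|^\alpha,\qquad\gamma>0 .
$$
*If in addition $q=1$, $\Theta=\mathbb R^d$, $\alpha\le2$ and the norm is Euclidean, then the error has a density proportional to $G(y)=e^{-\gamma\|y\|^\alpha}$.*

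*Proof.* The first statement follows from the remark above, since a constant field solves (H). For $q=1$, (6) shows that $g(x;\cdot)$ is either identically zero or positive everywhere. The image $\nu$ of $e^h\mu$ under $\hat\theta$ satisfies $\nu*G=1$, so it is a tempered measure. The Fourier transform of $G$ is smooth, and it is positive because it is a multiple of a stable density. Hence $\nu$ is a multiple of Lebesgue measure. ∎

### 3.2. The general solution

Put $k_\alpha(s)=|s|^\alpha$ if $\alpha$ is not an even integer, and $k_\alpha(s)=s^\alpha\ln|s|$ otherwise.

**Theorem 2** [Solutions of Hamel's equation of degree $\alpha$]. *A field of norms solves (H) if and only if*
$$
L(\theta,y)=\int_{\mathbb S^{d-1}}k_\alpha(\xi\cdot y)\,\rho(\xi,\xi\cdot\theta)\,\mathrm d\xi+P(\theta,y).\tag{8}
$$
*Here $\rho(\xi,s)=\rho(-\xi,-s)$ is a smooth real function on the set of hyperplanes that meet $\Theta$. The term $P$ is zero if $\alpha$ is not an even integer, and otherwise $P=(y\cdot\nabla_\theta)^\alpha\Psi(\theta)$ with $\Psi$ smooth.*

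*Proof.* For both terms of (8), the mixed derivative $\partial_{\theta_i}\partial_{y_j}$ is visibly symmetric in $i,j$.

Conversely, let $\hat L(\theta,\eta)$ be the Fourier transform of $L$ in $y$. For $\eta\ne0$, it is smooth, real, even and homogeneous of degree $-d-\alpha$ [16, Section 7.1]. Equation (H) gives $\eta_j\partial_{\theta_i}\hat L=\eta_i\partial_{\theta_j}\hat L$. Since $\Theta$ is convex, $\hat L(\theta,\eta)$ depends on $\theta$ only through $\eta\cdot\theta$.

Away from the origin, the Fourier transform of $k_\alpha$ is a nonzero multiple of $|\tau|^{-1-\alpha}$. In polar coordinates, the transform of the integral in (8) is therefore, for $\eta\neq0$,
$$
C\,|\eta|^{-d-\alpha}\rho(\xi,\xi\cdot\theta),\qquad \xi=\eta/|\eta|,\quad C\ne0 .
$$
We choose $\rho$ so that this equals $\hat L$. The remainder $P$ has its transform supported at the origin. It is thus an even polynomial in $y$, and it solves (H).

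If $\alpha$ is not an even integer, $P$ is homogeneous of degree $\alpha$, hence zero. If $\alpha$ is even, then for $\lambda>0$
$$
P(\theta,\lambda y)=\lambda^\alpha P(\theta,y)-\lambda^\alpha\ln\lambda\int(\xi\cdot y)^\alpha\rho\,\mathrm d\xi .
$$
The left side is a polynomial in $\lambda$. So the last integral vanishes and $P$ is homogeneous of degree $\alpha$. Equation (H) says that the gradient of its symmetric tensor of coefficients is totally symmetric. The Poincaré lemma, applied $\alpha$ times, gives $\Psi$. ∎

For $\alpha=2$ and $\rho=0$, $D$ is a Bregman divergence, and (6) is a deformed exponential family. When $\alpha$ is not an even integer, every positive $\rho$ defines a field of norms. For all solutions with such an $\alpha$, and for $t\in\Theta$,
$$
D(t,\theta)=\alpha\int_{\mathbb S^{d-1}}\mathrm d\xi\int_{\xi\cdot t}^{\xi\cdot\theta}\rho(\xi,s)\,\mathrm{sign}(s-\xi\cdot t)\,|s-\xi\cdot t|^{\alpha-1}\,\mathrm ds .
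$$
The exponent of the model is then a superposition, possibly with signed weights, of the one-parameter exponents (1) over all directions.

### 3.3. Existence of the models

Theorem 1 does not say whether the functions (6) can be normalized for all $\theta$ simultaneously. We now show that they can. The range of $q$ below is the one in which the generalized $q$-Gaussians on $\mathbb R^d$ have a finite moment of order $\alpha$.

**Theorem 3** [Every solution is realized]. *Let $q>d/(d+\alpha)$, $q\ne1$, and let $L$ solve (H) on $\Theta$. Let $\Theta'$ be open and convex, with compact closure in $\Theta$. Then there is a model on $\Theta'$ with a bounded nondegenerate estimator that attains the bound for this field of norms.*

For these $q$, a field of norms thus admits such a model on every $\Theta'$ **if and only if** it solves (H) after multiplication by a positive function.

The proof uses Hölder spaces on $\mathbb R^d$ and two standard facts on the Littlewood-Paley decomposition $e=\sum_{j\ge0}\Delta_je$ [17, Chapter II.A]. Let $\sigma>0$ be non-integer and let $k>\sigma$ be an integer.

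- (a) For every $i\geq0$, $\|\Delta_je\|_{C^i}\le C_i2^{j(i-\sigma)}\|e\|_{C^\sigma}$.
- (b) If $\|u_j\|_{C^i}\le M2^{j(i-\sigma)}$ for $0\le i\le k$, then $\|\sum_ju_j\|_{C^\sigma}\le CM$.

*Proof.* We fix such $\sigma$ and $k$, with $\sigma>\alpha$. The hypothesis on $q$ means that $p>1$ or $p<-d/\alpha$.

*Step 1: an approximate identity.* Take a nonzero $\varphi\ge0$ in $C_c^\infty((1,2))$, and put
$$
\chi(s)=\int(\tau-s/p)_+^{\,p}\,\varphi(\tau)\,\mathrm d\tau,\qquad s\ge0 .
$$
This function is smooth, and $\chi(0)>0$. There is $\ell>d/\alpha$ such that $|s^i\chi^{(i)}(s)|\le C_i(1+s)^{-\ell}$ for all $i$.

Let $m(t)=\int\chi(L(t,z))\,\mathrm dz$. Let $\zeta\in C_c^\infty(\Theta)$, with $0\le\zeta\le1$, be equal to one near the closure of $\Theta'$. Define
$$
\mathcal A_\varepsilon u(\theta)=\zeta(\theta)\,\varepsilon^{-d}\int\chi\big(\varepsilon^{-\alpha}D(t,\theta)\big)\,\frac{\zeta(t)}{m(t)}\,u(t)\,\mathrm dt .
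$$
By (5), $\mathcal A_\varepsilon u(\theta)=\int K(\theta,\varepsilon z,z)\,u(\theta+\varepsilon z)\,\mathrm dz$, where
$$
K(\theta,v,z)=\zeta(\theta)\,\frac{\zeta(\theta+v)}{m(\theta+v)}\,\chi\big(\tilde D(\theta,v,z)\big).
$$
On the support of $K$, $\tilde D$ is comparable to $|z|^\alpha$, and its derivatives in $(\theta,v)$ are $O(|z|^\alpha)$. All derivatives of $K$ in $(\theta,v)$ are therefore $O((1+|z|)^{-\alpha\ell})$. Moreover, $\int K(\theta,0,z)\,\mathrm dz=\zeta(\theta)^2$.

Put $\mathcal R_\varepsilon u=\mathcal A_\varepsilon u-\zeta^2u$. Suppose that $\lambda\ge1$ and $\|u\|_{C^i}\le M\lambda^i$ for $i\le k+1$. Apply the mean value theorem in $v$ to $K(\theta,v,z)u(\theta+v)$ when $\lambda\varepsilon|z|\le1$, and bound each term separately otherwise. This gives, for $i\le k$,
$$
\|\mathcal R_\varepsilon u\|_{C^i}\le M\lambda^i\,\eta(\lambda\varepsilon),\qquad
\eta(r):=C\int\frac{\min(1,r|z|)}{(1+|z|)^{\alpha\ell}}\,\mathrm dz .\tag{9}
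$$
Since $\alpha\ell>d$, we have $\eta(r)\to0$ as $r\to0$.

*Step 2: exact normalization.* Let $\varepsilon_j=2^{-j}\varepsilon_0$ and $\pi_j=(1-2^{-\sigma})2^{-j\sigma}$, so that $\sum_j\pi_j=1$. Define
$$
\mathcal Re=\sum_j\mathcal R_{\varepsilon_j}\Delta_je,\qquad e_0=\sum_j\pi_j\,\mathcal R_{\varepsilon_j}1 .
$$
By (a), (9) with $\lambda=2^j$, and (b), the norm of $\mathcal R$ on $C^\sigma$ is $O(\eta(\varepsilon_0))$. By (9) with $\lambda=1$, the same is true of $\|e_0\|_{C^\sigma}$.

For small $\varepsilon_0$, the equation $e+\mathcal Re=-e_0$ thus has a solution with $\|e\|_{C^\sigma}=O(\eta(\varepsilon_0))$. Decreasing $\varepsilon_0$ if necessary, we get from (a)
$$
\tfrac12\pi_j\le a_j:=\pi_j+\Delta_je\le2\pi_j\qquad\text{for all }j .
$$
Furthermore,
$$
\sum_j\mathcal A_{\varepsilon_j}a_j=\zeta^2(1+e)+e_0+\mathcal Re=\zeta^2(1+e)-e ,\tag{10}
$$
and this equals $1$ on $\Theta'$.

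*Step 3: the model.* The observation is $x=(j,t,\tau)\in\mathbb N\times\operatorname{supp}\zeta\times(1,2)$. We set $\hat\theta(x)=t$ and
$$
g(x;\theta)=\big(\tau\varepsilon_j^\alpha-D(t,\theta)/p\big)_+^{\,p},\qquad
\mu(\mathrm dx)=\varepsilon_j^{-d-\alpha p}\,a_j(t)\,\frac{\zeta(t)}{m(t)}\,\varphi(\tau)\,\mathrm dt\,\mathrm d\tau .
$$
By (10), $\int g\,\mathrm d\mu=1$ on $\Theta'$. The function $g$ is $C^1$ in $\theta$, and it satisfies (3) with $c=1$ because $p\bar q=p-1$.

The substitution $t=\theta+\varepsilon_jz$ shows that the index $j$ contributes at most $C\pi_j\varepsilon_j^{-\alpha}$ to $\int g^{\bar q}\,\mathrm d\mu$, uniformly in $\theta$. These bounds are summable since $\sigma>\alpha$. So $f$ is well defined.

The estimator is bounded, so its moment is finite and $|\nabla_\theta g|\le Cg^{\bar q}$. For each $j$, we may differentiate under the integral sign, and the series of derivatives converges uniformly. Finally, the law of $\hat\theta$ has a positive density near $\theta$, which gives nondegeneracy. ∎

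The measure $\mu$ has no atoms. The sample space can therefore be recoded as a subset of the real line with Lebesgue measure, which is the setting of [1].

## 4. The case of Euclidean norms

Let now $\|y\|_\theta^2=y^{\mathsf T}Q(\theta)y$. For $\alpha=2$, (H) says that $Q$ is the Hessian of an arbitrary convex function. Every other order behaves very differently.

### 4.1. Constant curvature

**Theorem 4** [Rigidity for $\alpha\neq2$]. *Let $\alpha\ne2$. A Euclidean field solves (H) if and only if*
$$
L(\theta,y)=\frac{\big(y^{\mathsf T}S(\theta)^{-1}y\big)^{\alpha/2}}{\alpha\sqrt{\det S(\theta)}},\qquad
S(\theta)=A+b\,\theta^{\mathsf T}+\theta\,b^{\mathsf T}+\kappa\,\theta\theta^{\mathsf T},\tag{11}
$$
*where the symmetric matrix $A$, the vector $b$ and the number $\kappa$ are constant, and $S$ is positive definite on $\Theta$.*

**Corollary 2.** *Let $\alpha\ne2$ and $q>0$. If a nondegenerate estimator attains the bound for a Euclidean field $Q$, then $Q$ is conformal to the Riemannian metric $S^{-1}/\det S$, for some $S$ as in (11). This metric has constant curvature, and its geodesics are straight lines.*

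The solutions (11) depend on $(d+1)(d+2)/2$ numbers only. By Theorem 3, all of them occur locally when $q>d/(d+\alpha)$, $q\neq1$.

*Proof* [of Theorem 4]. We work at one point, where a linear change of coordinates gives $Q=\mathrm{Id}$. Put $C_k=\partial_kQ$ and $C_k[y]=y^{\mathsf T}C_ky$. Equation (H) becomes
$$
\frac{\alpha-2}2\big(C_k[y]\,y_l-C_l[y]\,y_k\big)+|y|^2\big((C_ky)_l-(C_ly)_k\big)=0 .\tag{12}
$$
Let $C_y=\sum_ly_lC_l$ and $\Gamma(y)=y^{\mathsf T}C_yy$. Multiplying (12) by $2y_l$ and summing over $l$, we get
$$
|y|^2\big(\alpha C_k[y]-2(C_yy)_k\big)=(\alpha-2)\,\Gamma(y)\,y_k .
$$
The real polynomial $|y|^2$ is irreducible, as $d\ge2$. Since $\alpha\neq2$, it divides $\Gamma$, and we can write $\Gamma=(\alpha+1)|y|^2\,(u\cdot y)$ for some vector $u$. The last identity, and the derivative of this expression of $\Gamma$, give respectively
$$
\begin{aligned}
\alpha C_k[y]-2(C_yy)_k&=(\alpha+1)(\alpha-2)\,(u\cdot y)\,y_k,\\
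C_k[y]+2(C_yy)_k&=(\alpha+1)\big(2(u\cdot y)\,y_k+u_k|y|^2\big).
\end{aligned}
$$
Adding them, we obtain $C_k[y]=u_k|y|^2+\alpha(u\cdot y)y_k$. In the original coordinates, with basis vectors $\mathbf e_k$, this is
$$
\partial_kQ=u_kQ+\frac\alpha2\big(Q\mathbf e_ku^{\mathsf T}+u\,\mathbf e_k^{\mathsf T}Q\big).\tag{13}
$$
Conversely, (13) implies (12) for every $\alpha$. Indeed, with $W=|y|^2(u_ky_l-u_ly_k)$, the two terms of (12) are $\frac{\alpha-2}2W$ and $(1-\frac\alpha2)W$.

Multiplying (13) by $Q^{-1}$ and taking the trace gives $\partial_k\ln\det Q=(d+\alpha)u_k$. Put
$$
S=(\det Q)^{1/(d+\alpha)}Q^{-1},\qquad\text{that is,}\qquad Q=(\det S)^{-1/\alpha}S^{-1}.
$$
With $v=-\frac\alpha2Su$, equation (13) is then equivalent to the linear system
$$
\partial_kS_{ij}=\delta_{ik}v_j+\delta_{jk}v_i .\tag{14}
$$
We compare $\partial_l\partial_kS_{ij}$ with $\partial_k\partial_lS_{ij}$. The choice $i=j=k\ne l$ gives $\partial_lv_i=0$. The choice $i=k\ne j=l$ gives $\partial_iv_i=\partial_jv_j$. Hence $\partial_lv_i=\kappa\,\delta_{il}$, and $\partial_l\kappa=\partial_i\partial_lv_i=0$ for $i\ne l$. So $v=b+\kappa\theta$, and integration gives (11). Conversely, any $S$ as in (11) satisfies (14) with this $v$. ∎

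*Proof* [of Corollary 2]. The form of $Q$ follows from Theorems 1 and 4. The converse computation above is also valid for $\alpha=1$, where (11) is the length element of $S^{-1}/\det S$. By Hamel's theorem, the geodesics of this metric are straight. By Beltrami's theorem [11], a Riemannian metric with straight geodesics has constant curvature. ∎

### 4.2. Hyperbolic and spherical $q$-Gaussian distributions

A constant $S$ leads to Corollary 1. Let us now take $S=\mathrm{Id}+\kappa\theta\theta^{\mathsf T}$ with $\kappa=\pm1$, and write $w(\theta)=\det S=1+\kappa|\theta|^2$.

For $\kappa=-1$, the metric $S^{-1}/w$ is the Klein model of hyperbolic space in the unit ball. For $\kappa=1$, it is the central projection of a hemisphere. Its volume element is $\mathrm{dvol}=w^{-(d+1)/2}\mathrm dx$. Let $\delta$ be its distance, let $\mathrm{sn}$ stand for $\sinh$ or $\sin$ respectively, and put
$$
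\Phi(r)=\int_0^r\mathrm{sn}(s)^{\alpha-1}\,\mathrm ds .
$$

With $y=t-\theta$, the classical distance formula in these models, and the straightness of the geodesics, give
$$
y^{\mathsf T}S(\theta)^{-1}y=w(t)\,\mathrm{sn}^2\delta(t,\theta),\qquad
\nabla_\theta\,\delta(t,\theta)=-\frac{S(\theta)^{-1}y}{\sqrt{w(\theta)\,y^{\mathsf T}S(\theta)^{-1}y}} .
$$
From (11), it follows that $L_y=-w(t)^{(\alpha-1)/2}\,\mathrm{sn}^{\alpha-1}(\delta)\,\nabla_\theta\delta$. Therefore
$$
D(t,\theta)=w(t)^{(\alpha-1)/2}\,\Phi\big(\delta(t,\theta)\big).\tag{15}
$$

**Corollary 3** [Curved generalized $q$-Gaussians]. *Let $\gamma>0$, and suppose that one of the following holds.*

1. *$\kappa=-1$, $\Theta$ is the unit ball, and $q>(d-1)/(d+\alpha-2)$, $q\ne1$.*
2. *$\kappa=1$, $q>1$, $\gamma\Phi(r_0)=p$ for some $r_0<\pi/2$, and $\Theta=\{\theta:\delta(\theta,0)<\pi/2-r_0\}$.*

*Then, for a constant $Z$ independent of $\theta$, the laws*
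$$
g(x;\theta)\,\mu(\mathrm dx)=Z^{-1}\exp_{\bar q}\big(-\gamma\,\Phi(\delta(x,\theta))\big)\,\mathrm{dvol}(x),\qquad
\mu=Z^{-1}w^{-(\alpha-1)p/2}\,\mathrm{dvol},
$$
*define a model on $X=\{w>0\}$ in which $\hat\theta(x)=x$ attains the bound for the field (11).*

*Proof.* By (15), $g=\big(w(x)^{(\alpha-1)/2}-\gamma D(x,\theta)/p\big)_+^p$. So (3) holds with $c=\gamma$.

The total mass does not depend on $\theta$, because the space is homogeneous and, in the second case, the support remains inside the hemisphere. For $q>1$, the supports are compact and all integrals are finite.

For $\kappa=-1$ and $q<1$, $\Phi(r)$ grows like $e^{(\alpha-1)r}$, and the area of spheres grows like $e^{(d-1)r}$. The mass is finite when $-p(\alpha-1)>d-1$, which is the stated condition. Since $w(x)^{-1/2}=\cosh\delta(x,0)$, we have $g^{\bar q}\le Cg$, locally uniformly in $\theta$. Nearby densities are comparable and $x$ is bounded. This gives the finiteness of the moment and justifies differentiation under the integral sign. ∎

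In the flat case, $\Phi(r)=r^\alpha/\alpha$, and these laws become the escorts of the generalized $q$-Gaussians of [1, 2]. For $q=(d+1)/(d+\alpha)$, the measure $\mu$ of the hyperbolic model is a multiple of Lebesgue measure on the ball.

### 4.3. Connections with earlier results

Condition (3) appears in [2] with a scalar factor whose dependence on $\theta$ is not discussed. Corollary 1 shows that, for a fixed norm, this factor is constant. The equality cases in [7, 8] concern the variance, and correspond to $\alpha=2$ with Euclidean norms.

For $\alpha=2$ and general norms, (H) is the condition of dual flatness, introduced by Amari and Nagaoka [14] and extended to Finsler metrics by Shen [15].

Several of our tools are borrowed. Formula (8) is the analogue of degree $\alpha$ of Pogorelov's solution of Hilbert's fourth problem [12]. Its proof adapts the Fourier argument used in degree one, for which see [13]. The linearization (14), by means of a power of the determinant, is a standard device of projective differential geometry [18]. The idea of writing a positive function exactly as a positive sum of kernels at shrinking scales occurs in potential theory, for example in the work of Hayman and Lyons [19].

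## 5. Further remarks: the Barankin-Vajda case

For $q=1$, Theorems 1, 2 and 4 apply, but Theorem 3 is false as it stands. For instance, when $\alpha=2$, the Fisher metric of an exponential family is real analytic, whereas a smooth Hessian need not be. Nevertheless, the curved geometries do occur, at least for $\alpha<2$.

**Proposition 2.** *Let $q=1$ and $1<\alpha<2$. Then the conclusion of Theorem 3 holds for every field (11).*

*Proof.* Take $\zeta$ as in section 3.3. Take a smooth $\zeta_0$, with $0\le\zeta_0\le1$, equal to one on $\Theta'$ and supported where $\zeta=1$. Define
$$
\mathcal Bu(\theta)=\int J(\theta,\varepsilon z,z)\,u(\theta+\varepsilon z)\,\mathrm dz,
$$
$$
J(\theta,v,z)=\zeta_0(\theta)\,\zeta(\theta+v)\,e^{-\tilde D(\theta,v,z)}+(1-\zeta_0(\theta))\,e^{-|z|^\alpha}.
$$
It suffices to find a bounded positive $u$ with $\mathcal Bu=1$. Indeed, we can then take $\hat\theta(x)=x$, $g=e^{-D(x,\theta)/\varepsilon^\alpha}$ and $\mu=\varepsilon^{-d}\zeta u\,\mathrm dx$, and conclude by (5) and Theorem 1.

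The operator $\mathcal B$ is the semiclassical pseudodifferential operator with symbol
$$
a_\varepsilon(\theta,\xi)=\int J(\theta,\varepsilon z,z)\,e^{iz\cdot\xi}\,\mathrm dz .
$$
At infinity in $z$, the kernel decreases rapidly with all its derivatives. Near $z=0$, it differs from a smooth function by a term whose derivatives of order $n$ are $O(|z|^{\alpha-n})$. The same holds, uniformly, after differentiation in $\theta$ or $\varepsilon$. Hence $a_\varepsilon$, $\partial_\varepsilon a_\varepsilon$ and all their derivatives in $(\theta,\xi)$ are $O((1+|\xi|)^{-d-\alpha})$.

The symbol $a_0$ is a convex combination of the Fourier transforms of $e^{-L(\theta,\cdot)}$ and $e^{-|\cdot|^\alpha}$. Up to constants and linear changes of variables, both are isotropic stable densities. These are positive and asymptotic to a multiple of $|\xi|^{-d-\alpha}$ [20]. Thus $a_0\ge C^{-1}(1+|\xi|)^{-d-\alpha}$.

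Let $\mathcal C$ be the operator with symbol $1/a_0$. We use the composition and $L^2$-boundedness theorems [21, Chapter 4], together with the fact that commuting with $\partial_\theta$ only differentiates the symbol. They show that $\mathcal{BC}=\mathrm{Id}+O(\varepsilon)$ on each Sobolev space $H^s$, $s\in\mathbb N$, and that $\mathcal C$ is uniformly bounded from $H^{s+2d+2}$ to $H^s$.

The function $u_0=1/a_0(\cdot,0)$ is smooth, positive and constant outside a compact set. By the mean value theorem in $v$, $1-\mathcal Bu_0=O(\varepsilon)$ in every $H^s$. Therefore the real function
$$
u=u_0+\mathcal C(\mathcal{BC})^{-1}(1-\mathcal Bu_0)
$$
solves $\mathcal Bu=1$. By the Sobolev embedding, $u=u_0+O(\varepsilon)$ uniformly, so $u>0$ for small $\varepsilon$. ∎

## 6. Conclusions

With several parameters, the equality case of the generalized Cramér-Rao inequality is governed by a single linear equation on the norm that measures the error. In degree two, this equation contains the Hessian geometry of exponential families, and in degree one it is Hilbert's fourth problem. We have shown that it is necessary for all $\alpha>1$ and $q>0$, have given all its solutions, and have proved that each solution comes locally from a statistical model when $q>d/(d+\alpha)$, $q\neq1$. For Euclidean norms, the variance is exceptional: any other moment forces a geometry of constant curvature, in which we have exhibited the counterparts of the generalized $q$-Gaussians.

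Some points remain open. Theorem 3 and Proposition 2 concern relatively compact parameter sets, and their estimators are not claimed to be $q$-unbiased. We have not treated existence for all fields when $q\le d/(d+\alpha)$. We also do not know whether the curved fields (11) are realized when $q=1$ and $\alpha>2$, because the symbol $a_0$ then has zeros.
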